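# Gradient fluctuations in deep dropout networks with arbitrary weights: lower bounds for independent gates, and a ReLU network that escapes them

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang et al. observed that the variance $V$ and mean $m$ of the squared gradient norm in deep dropout networks satisfy $V\propto m^2$, and conjectured that the exponent is universal. We ask to what depth this law can hold at width $N$ when the weights are chosen freely. Our lower bounds concern the gradient of a fixed linear function of the output. They assume that the gates (mask times activation derivative) are i.i.d. and independent of the backward weights. This is exact for linear networks, and is otherwise the mean field model with the gradient independence assumption.

For every choice of weights, $V/m^2$ grows exponentially with depth and the relative variance of the Jacobian spectrum diverges. The greatest depth compatible with $V=O(m^2)$ is $\Theta(N)$ for Tanh and ReLU gates at every keep rate $\rho<1$, and $N^{1+o(1)}$ for linear networks with $\rho<2/3$. For linear networks with $\rho\ge2/3$ we only place it between orders $N$ and $N^2$. For linear networks with $1/2\le\rho<2/3$, the least possible $V/m^2$ of the input gradient after a fixed number $k$ of layers is $N^{-1-\Theta(1/k)}$. Finally, we construct a ReLU network that, under true backpropagation, obeys the law up to a depth exponential in $N$.

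## 1 Introduction

Mean field theory describes random deep networks through depth scales, which measure how far signals and gradients travel [1]. Huang, Xu, Du, Zeng and Zhao [2] revisited the theory for dropout networks and measured the variance of the gradient metrics as well as their mean. They found $V\propto m^2$ across layers for Linear, ReLU, Tanh and Hard Tanh networks, at each dropout rate and width they tried. They conjectured that the exponent $2$ is universal, and suggested studying other network structures.

The law says that depth does not increase the relative fluctuations of the gradient. For standard random weights this is known to fail once the depth greatly exceeds the width [3, 4]. Those calculations depend on the distribution of the weights, and part of the fluctuation they find comes from the weights themselves. They leave open whether a better topology, or correlated or deterministic weights, could sustain the law for longer.

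We prove lower bounds for all weights, assuming independent gates and a loss that is linear in the output. For most gates, every layer adds relative variance of order at least $1/N$. Linear networks with $\rho\ge1/2$ are different: a single layer can cancel its mask noise down to order $N^{-2}$. Our main theorem shows that, for $\rho<2/3$, such cancellation cannot be kept up over many layers. We do not obtain the sharp depth for $\rho\ge2/3$.

We then return to the concern of [2] that real backpropagation reuses the forward weights. With designed ReLU weights, this changes the attainable depth from linear to exponential in the width.

## 2 Related Work

Mean field theory for dropout was developed in [1, 2, 5]. The closest results on fluctuations are those of Hanin [3] and Hanin and Nica [4], who treat independent symmetric weights and identify the ratio of depth to width as the controlling parameter. A power law between variance and mean is known in ecology as Taylor's law, and Giometto et al. [6] showed that limited sampling pushes its measured exponent towards $2$.

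Pennington, Schoenholz and Ganguli [7] computed Jacobian spectra for Gaussian and orthogonal weights. Burkholz and Dubatovka [8] used correlated weights to obtain dynamical isometry in ReLU networks without dropout.

For arbitrary weights, Mianjy and Arora [9] analyse the second moment of deep linear dropout networks, whereas our question concerns fourth moments. Haikin, Zamir and Gavish [10] bound spectral moments of a frame after one round of erasures. Yao [11] bounds the noise of a dropout output layer. We know of no earlier fourth-moment bound that accumulates at a rate polynomial in $1/N$ for all weights. Devlin and Sanders [12] study the obstruction caused by dropping an entire layer.

Our proofs use the Cramér–Rao argument and Fourier analysis of Boolean functions [13]. Lemma S1 is in the spirit of the Friedgut–Kalai–Naor theorem [14]. The ReLU example adapts von Neumann's multiplexing [15].

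## 3 Background

### 3.1 Feed Forward

We use the network of [2], with width $N$ and independent masks $p^l_j\sim\mathrm{Bernoulli}(\rho)$, $0<\rho<1$:
$$z^l=\rho^{-1}W^l(p^l\odot y^{l-1})+b^l,\qquad y^l=\phi(z^l).$$
We differentiate $E=\langle u,y^L\rangle$ for a fixed vector $u$. Losses whose output gradient depends on the masks, including the quadratic loss also used in [2], are not covered.

### 3.2 Back Propagation

The vectors $\delta^l=\partial E/\partial z^l$ satisfy
$$\delta^l_i=\frac{p_i^{l+1}\phi'(z_i^l)}{\rho}\sum_jW^{l+1}_{ji}\delta^{l+1}_j.$$
We call the prefactor a *gate*. The gates are *independent* if they are i.i.d. copies of a bounded variable $D\not\equiv0$, independent of the backward matrices and of $\delta^L$. For linear networks this always holds. For other activations it is the model given by the gradient independence assumption with $z\sim\mathcal N(0,q^*)$, $q^*>0$.

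Since $D$ can vanish, it either takes at least three values or is a multiple of a $\mathrm{Bernoulli}(r)$ variable. Tanh gates are of the first kind. The second, *two-valued*, kind includes Linear ($r=\rho$), ReLU ($r=\rho/2$) and Hard Tanh ($r=\rho\,\mathbb P(|z|<1)$).

Backpropagation through $k$ layers is a *chain*
$$J=M_kD_k\cdots M_1D_1M_0,\qquad g=\|Jv\|^2,$$
where the $D_t$ are diagonal gate matrices, the $M_t$ are arbitrary $N\times N$ matrices, and $v$ is fixed. This includes $g=\|\delta^{L-k}\|^2$, for which $M_k=I$, and the gradient with respect to the input of a layer, for which $M_k$ is a transposed weight matrix. Put
$$m=\mathbb Eg,\qquad V=\operatorname{Var}g,\qquad \nu_k=\inf V/m^2,$$
the infimum being over all width-$N$ chains with $m>0$. We also use the spectral moments $s_i=N^{-1}\mathbb E\operatorname{tr}(J^\top J)^i$, with $s_1>0$. Dynamical isometry in the sense of [7] requires $s_2/s_1^2$ to stay bounded.

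The lower bounds below extend to random matrices with any joint law, by conditioning and Jensen's inequality. In a linear network the bounds on $V/m^2$ also apply to the metric $g^l_{aa}$ of [2]. Given the weights, that metric is $\|\delta^l\|^2$ times an independent forward factor, which cannot decrease $V/m^2$.

## 4 Gradient Backpropagation with Arbitrary Weights

We state the results and their main steps here. Complete proofs are in the Supplemental Material.

### 4.1 Limits of universality

**Theorem 1.** *Suppose the gates are independent, and either take at least three values or are two-valued with $r<1/2$. There is $c>0$, depending only on the law of $D$, such that for all $N$, $k$ and all chains,*
$$1+V/m^2\ge(1+c/N)^k,\qquad s_2/s_1^2\ge1+ck.$$
*For two-valued gates one may take $c=(1-2r)^2/(r(1-r))$.*

Both bounds are optimal up to the value of $c$. Write $\mu=\mathbb ED^4/(\mathbb ED^2)^2$. For independent Gaussian $M_0,\dots,M_{k-1}$ and $M_k=I$, rotation invariance gives, as in [4],
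$$1+V/m^2=\big(1+(3\mu-1)/N\big)^k. \tag{1}$$
Haar orthogonal matrices give $s_2/s_1^2\to1+(\mu-1)k$ as $N\to\infty$ [7].

Theorem 1 also covers every $r<1$ if the joint law of the weights is invariant under changing the sign of any column of any $M_t$. In that case $D$ can be replaced by the three-valued variable $\pm D$. Without such symmetry we have the following.

**Theorem 2.** *For independent two-valued gates with any $0<r<1$, there is $c=c(r)>0$ such that all chains satisfy*
$$1+V/m^2\ge(1+c/N^2)^k,\qquad s_2/s_1^2\ge\sqrt{1+ck}.$$

Thus no choice of weights gives a deep linear dropout network dynamical isometry. Moreover, if $N$ is fixed and $m=\chi^{k+o(k)}$ with $\chi\ne1$, then
$$\liminf_{k\to\infty}\left|\frac{\log V}{\log m}-2\right|\ge\frac{\log(1+c/N^2)}{|\log\chi|}>0.$$
So the exponent is never exactly $2$, whatever the connections between consecutive layers. By (1), its deviation is only $O(1/N)$ for Gaussian weights, which is consistent with the measurements in [2].

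### 4.2 Cancellation of mask noise

For $r\ge1/2$ the per-layer rate $1/N$ is false, so the depth limit cannot be proved one layer at a time.

**Theorem 3.** *Suppose the gates are independent and two-valued.*

*(a) If $1/2\le r<1$, then $\nu_k\le C_{k,r}N^{-1-1/k}$ for each $k$ and all large $N$.*

*(b) If $1/2\le r<2/3$, there is $C=C(r)$ such that $\nu_k\ge N^{-1-C/k}$ for each $k$ and all large $N$.*

*(c) If $1/2\le r<2/3$ and $\varepsilon>0$, there are $k_0,N_0$ such that for all $k$ and all $N\ge N_0$,*
$$1+\nu_k\ge(1+N^{-1-\varepsilon})^{\lfloor k/k_0\rfloor}.$$

For (b), we expand $Jv$ in the masks and sample a monomial $S$ with probability proportional to its squared coefficient. If the variance is too small, we show the following.

1. The set $S$ meets each layer with probability about $\alpha=2(1-r)$.
2. Some two layers are both met with probability at least about $\alpha^2$, mostly at neurons of comparable influence.
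3. Such neurons in the later layer owe at most about a fraction $r$ of their second moment to the masks of the earlier layer.

Hence $\alpha^2\le r\alpha$, which is false for $r<2/3$.

### 4.3 Breaking the independence of the gates

Under true backpropagation, a ReLU gate can react to earlier masks and route the gradient around dropped units. In the next result we regard $z^1$ as the input.

**Theorem 4.** *Let $N\ge4/\rho$, $L\ge2$ and $\chi>0$. There are a deterministic ReLU network, an input, and an event $\Omega$ with $\mathbb P(\Omega^c)\le Le^{-\rho^2N/192}$, such that true backpropagation gives*
$$\|\delta^l\|^2=\chi^{L-l}\,\mathbf 1_\Omega\qquad(1\le l\le L).$$
*Conversely, for any activation and weights, $g=\|\delta^{L-k}\|^2$ satisfies $1+V/m^2\ge(1-(1-\rho)^N)^{-k}$ whenever $m>0$.*

In this network $V=m^2\,\mathbb P(\Omega^c)/\mathbb P(\Omega)$ at every layer. The constant is exponentially small in $N$ for $L\le e^{\rho^2N/400}$. The converse is the obstruction of [12].

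**Table 1.** Greatest depth at which some choice of weights gives $V=O(m^2)$.

| Gates | Examples | Depth |
|---|---|---|
| Independent, at least three values or $r<1/2$ | Tanh, ReLU, Linear with $\rho<1/2$ | $\Theta(N)$ |
| Independent, $1/2\le r<2/3$ | Linear with $\rho=1/2$ | $N^{1+o(1)}$ |
| Independent, $2/3\le r<1$ | Linear with $\rho=0.9$ | $\Omega(N)$ and $O(N^2)$ |
| True backpropagation | ReLU | $e^{\Theta(N)}$ |

## 5 Discussion

For the gates in the first two rows of Table 1, Gaussian weights already sustain the law of [2] for essentially the greatest possible depth. Theorem 4 shows that, for ReLU networks, this limit comes from the independence assumption.

The case $r\ge2/3$ remains open. A neuron proportional to $1-p$ owes exactly a fraction $r$ of its second moment to the mask $p$, so Lemma S1 cannot be improved in this respect. We do not know whether $2/3$ is a true threshold.

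## References

[1] S. Schoenholz, J. Gilmer, S. Ganguli, J. Sohl-Dickstein. Deep information propagation. arXiv:1611.01232.

[2] W. Huang, R. Y. D. Xu, W. Du, Y. Zeng, Y. Zhao. Mean field theory for deep dropout networks: digging up gradient backpropagation deeply. arXiv:1912.09132.

[3] B. Hanin. Which neural net architectures give rise to exploding and vanishing gradients? NeurIPS, 2018.

[4] B. Hanin, M. Nica. Products of many large random matrices and gradients in deep neural networks. arXiv:1812.05994.

[5] L. Fernandez Sarmiento. Dropout universality: scaling laws and optimal scheduling at the edge-of-chaos. arXiv:2605.21648.

[6] A. Giometto, M. Formentin, A. Rinaldo, J. Cohen, A. Maritan. Sample and population exponents of generalized Taylor's law. PNAS, 2015.

[7] J. Pennington, S. Schoenholz, S. Ganguli. The emergence of spectral universality in deep networks. AISTATS, 2018.

[8] R. Burkholz, A. Dubatovka. Initialization of ReLUs for dynamical isometry. NeurIPS, 2019.

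[9] P. Mianjy, R. Arora. On dropout and nuclear norm regularization. ICML, 2019.

[10] M. Haikin, R. Zamir, M. Gavish. Frame moments and Welch bound with erasures. ISIT, 2018.

[11] J.-H. Yao. Approximation property of dropout neural networks: Sobolev rates and confidence bounds. arXiv:2610.02253.

[12] F. Devlin, J. Sanders. Dropout neural network training viewed from a percolation perspective. arXiv:2512.13853.

[13] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[14] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. Adv. Appl. Math., 2002.

[15] J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. *Automata Studies*, 1956.

# Supplemental Material

## S1 Derivation of Theorem 1

Write $J=Y_tD_tX_t$, where $X_t$ contains the earlier gates and $Y_t$ the later ones. With $A_t=\mathbb E\,Y_t^\top Y_t\succeq0$, define the martingales
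$$G_t=\mathbb E[J^\top J\mid D_1,\dots,D_t]=X_t^\top D_tA_tD_tX_t,\qquad g_t=v^\top G_tv,$$
starting from $G_0=\mathbb EJ^\top J$.

In a chain of length $k+k'$, conditioning on the first $k$ layers gives $\mathbb Eg^2\ge(1+\nu_{k'})\mathbb Eg_k^2$. Also, $g_k$ is the output of a chain of length $k$ with last matrix $A_k^{1/2}$. Therefore
$$1+\nu_{k+k'}\ge(1+\nu_k)(1+\nu_{k'}). \tag{S1}$$

Now condition on the layers before $t$ and omit the index $t$. Let $x_j$ be the rows of $X$, written as column vectors, and let $d_j$ be the gates. Put
$$a=\sum_jA_{jj}\|x_j\|^2,\qquad o=\sum_{j\ne j'}A_{jj'}\langle x_j,x_{j'}\rangle.$$
Then $a+o\ge0$ and $\mathbb E\operatorname{tr}G=a\,\mathbb ED^2+o\,(\mathbb ED)^2$.

For a function $\psi$ with $\mathbb E\psi(D)=0$, the matrix $C_j=\mathbb E[\psi(d_j)G]$ has the form $x_jb^\top+bx_j^\top$. Hence $\|C_j\|_F^2\ge(\operatorname{tr}C_j)^2$. Moreover,
$$\sum_j\operatorname{tr}C_j=a\,\mathbb E[\psi D^2]+2o\,\mathbb E[\psi D]\,\mathbb ED.$$
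We choose $\psi$ so that this sum is at least $\mathbb E\operatorname{tr}G$.

- If $D$ takes at least three values, then $1,D,D^2$ are linearly independent. We can therefore arrange $\mathbb E\psi=0$, $\mathbb E[\psi D]=\mathbb ED/2$ and $\mathbb E[\psi D^2]=\mathbb ED^2$, which gives equality.
- If $D$, after scaling, is $\mathrm{Bernoulli}(r)$ with $r<1/2$, take $\psi=(D-r)/(1-2r)$. The sum then exceeds $\mathbb E\operatorname{tr}G$ by $r^2(a+o)/(1-2r)\ge0$.

Let $c=1/\mathbb E\psi^2$. The inequalities of Bessel and Cauchy–Schwarz give
$$\mathbb E\|G-\mathbb EG\|_F^2\ge c\sum_j\|C_j\|_F^2\ge\frac cN(\mathbb E\operatorname{tr}G)^2.$$
Applied to the single column $Xv$, this gives $\nu_1\ge c/N$, and (S1) proves the first claim. For the second, sum the orthogonal increments of $G_t$, and use $\|G_0\|_F^2\ge(\operatorname{tr}G_0)^2/N$ and $\mathbb E(\operatorname{tr}G_{t-1})^2\ge(\operatorname{tr}G_0)^2$. ∎

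## S2 Derivation of Theorem 2

Scale the gates to $p/r=1+\sqrt\lambda\,\xi$, where
$$p\sim\mathrm{Bernoulli}(r),\qquad \xi=\frac{p-r}{\sqrt{r(1-r)}},\qquad\lambda=\frac{1-r}r,\qquad\kappa=\frac1{2r}.$$
A neuron with $A_{jj}=0$ has no effect on the output and may be deleted. Diagonal rescaling commutes with the gates, so we may assume $A_{jj}=1$ in every layer. A superscript $\circ$ denotes the off-diagonal part of a matrix.

Set $h_j=\kappa x_j+\sum_{j'\ne j}A_{jj'}x_{j'}$. Expanding with $p^2=p$ gives $G_{t-1}=X^\top(A+\lambda I)X$ and
$$G_t-G_{t-1}=\sqrt\lambda\sum_j\xi_j(x_jh_j^\top+h_jx_j^\top)+\lambda\sum_{j<j'}\xi_j\xi_{j'}A_{jj'}(x_jx_{j'}^\top+x_{j'}x_j^\top), \tag{S2}$$
$$\sum_j\langle x_j,h_j\rangle=\operatorname{tr}G_{t-1}-\kappa\|X\|_F^2. \tag{S3}$$

**(1) The variance.** For $k=1$, the function $g$ has degree at most two and vanishes when all masks are zero. At that point each $\xi_j^2$ equals $1/\lambda$. Evaluating the Fourier expansion there and applying Cauchy–Schwarz gives
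$$m^2\le V\Big(N\lambda^{-1}+\tbinom N2\lambda^{-2}\Big).$$
Now apply (S1).

**(2) The spectrum.** Condition on the layers before $t$. Write $Q=\mathbb E\|G_t-G_{t-1}\|_F^2$, $\tau=\operatorname{tr}G_{t-1}$ and $a=\|X\|_F^2$. Constants depend only on $r$. We claim that, when $\tau>0$,
$$Q\ge\frac{c\,\tau^4}{N^2\|G_{t-1}\|_F^2}. \tag{S4}$$

Let $\Delta=\operatorname{diag}(\|x_j\|)$, write $X=\Delta U$ where $U$ has unit rows, and let $H$ have rows $h_j$. By (S2),
$$Q\ge2\lambda\|\Delta H\|_F^2+\lambda^2\|\Delta A^\circ\Delta\|_F^2.$$
If $a\le r\tau$, then (S3) gives $\|\Delta H\|_F^2\ge\tau^2/(4N)$. This implies (S4), because $\|G_{t-1}\|_F^2\ge\tau^2/N$.

Suppose instead that $a>r\tau$. The identity $\kappa\Delta X=\Delta H-\Delta A^\circ\Delta U$ bounds the nuclear norm:
$$\|\Delta X\|_*\le C\sqrt{NQ}.$$
Let $X'$ consist of the rows with $\|x_j\|^2\ge a/(2N)$. Then $\|X'\|_F^2\ge a/2$ and $\lambda X'^\top X'\preceq G_{t-1}$. Hölder's inequality for the singular values gives
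$$\|\Delta X\|_*\ge\sqrt{\frac a{2N}}\,\|X'\|_*\ge\sqrt{\frac a{2N}}\,\frac{\|X'\|_F^3}{\|X'^\top X'\|_F}\ge\frac{\lambda a^2}{4\sqrt N\,\|G_{t-1}\|_F}.$$
Comparing the two bounds proves (S4).

Finally, put $P_t=N\,\mathbb E\|G_t\|_F^2/(\operatorname{tr}G_0)^2$. Averaging (S4) with Cauchy–Schwarz gives $P_t\ge P_{t-1}+c/P_{t-1}$, so $P_t^2\ge P_{t-1}^2+2c$. Since $P_0\ge1$ and $P_k=s_2/s_1^2$, the claim follows. ∎

## S3 Derivation of Theorem 3

We keep the notation of Section S2.

### S3.1 The construction in (a)

Since $\lambda\le1$, there are unit vectors $e_0,e_1\in\mathbb R^2$ with $\langle e_0,e_1\rangle=-\lambda$. Then $\langle e_0,e_p\rangle$ has mean $0$ and variance $\lambda$. Let $K$ be the largest integer with $2(2K)^k\le N$.

Start from the single number $1$. Layer $t$ receives $(2K)^{t-1}$ numbers. It stores each number $x$ in $K$ individual neurons, with masks $p_1,\dots,p_K$, and in a bank of $b=(2K)^{k-t+1}$ further neurons. This uses at most $N$ neurons.

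The average of the gated bank is $(1+\beta)x$, where $\mathbb E\beta=0$, $\mathbb E\beta^2=\lambda/b$ and $\mathbb E\beta^4=O(b^{-2})$. Pass on the $2K$ coordinates of the vectors
$$K^{-1/2}\big[(1+\beta)x\,e_0+p_ix\,(e_1-e_0)\big]=K^{-1/2}x\,(e_{p_i}+\beta e_0),\qquad i\le K.$$
These are linear in the gated neurons. Their squared norms sum to
$$x^2\Big(1+\frac{2\beta}K\sum_i\langle e_0,e_{p_i}\rangle+\beta^2\Big).$$
The factors in parentheses are independent for different $x$. They have common mean $1+\lambda/b$ and variance $O(1/(bK))$, since $b\ge K$.

The total squared norm, divided by the product of these means, is therefore a martingale of mean $1$. Each layer multiplies $\mathbb E\sum x^4$ by $O(1/K)$. Hence the $t$-th increment has variance $O(K^{1-t}/(bK))=O(K^{-k-1})$. Summing over $t$ gives $V/m^2=O(N^{-1-1/k})$. ∎

### S3.2 Products of affine functions

We use Bonami's inequality [13, Chapter 9]: a multilinear polynomial $f$ of degree at most $k$ in the $\xi_a$ satisfies $\mathbb Ef^4\le C_{k,r}(\mathbb Ef^2)^2$. For an affine function $f=f_0+\sum_af_a\xi_a$, write $\nabla f=(f_a)_{a\ge1}$ and $\|f\|_2^2=\mathbb Ef^2$.

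**Lemma S1.** *Let $1/2\le r<r'<1$. There is $\gamma\in(0,1/4]$ such that every affine $f$ with $\|f\|_2=1$ and $\operatorname{Var}f\ge r'$ has one of the following properties.*

*(i) $\|fh\|_2\ge\gamma\|\nabla h\|$ for every affine $h$.*

*(ii) There is a set $H$ of at most two indices, each with $|f_a|\ge\gamma$, and a unit vector $u$ supported on $H$ with $\langle u,\nabla f\rangle\ge\gamma$, such that every affine $h$ satisfies*
$$\|fh\|_2^2\ge\gamma^2\Big(\langle u,\nabla h\rangle^2+\sum_{a\notin H}h_a^2\Big).$$

*Proof.* Order the coefficients so that $|f_1|\ge|f_2|\ge\cdots$, and let $\tau$ be a small constant.

Suppose $\sum_{a\ge3}f_a^2\ge\tau^2$. Divide the indices into their three residue classes modulo $3$. On each class, $\nabla f$ has squared norm at least $\tau^2/3$. For $a\ne b$, the number $q_{ab}=f_ah_b+f_bh_a$ is a Fourier coefficient of $fh$. For $a,b,c$ in different classes,
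$$2h_af_bf_c=q_{ab}f_c+q_{ac}f_b-q_{bc}f_a.$$
Taking Euclidean norms over such triples bounds the norm of $\nabla h$ on each class by $9\|fh\|_2/(2\tau^2)$. This gives (i).

Otherwise let $H=\{a\le2:|f_a|\ge\tau\}$ and $F=\mathbb E[f\mid p_H]$. Then $\|f-F\|_2^2\le3\tau^2$. For small $\tau$,
$$\mathbb EF^2\le1,\qquad\operatorname{Var}F\ge(r+r')/2.$$
Every affine function of two masks with these properties takes two distinct nonzero values. If not, it would be a multiple of some $p_a$ or $1-p_a$, and would have variance at most $r$. By compactness there is $c_0>0$, independent of $\tau$, and there are patterns $\omega,\omega'\in\{0,1\}^H$ with
$$|F(\omega)|\ge c_0,\qquad |F(\omega')|\ge c_0,\qquad F(\omega)-F(\omega')\ge c_0.$$

Condition on $p_H=\omega$. Hölder's and Bonami's inequalities give $\|(f-F)h\|_2\le C\tau\|h\|_2$ for the conditional norms. Thus, for small $\tau$,
$$\mathbb E[f^2h^2\mid\omega]\ge\frac{c_0^2}4\Big(\mathbb E[h\mid\omega]^2+\sum_{a\notin H}h_a^2\Big),$$
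and likewise for $\omega'$. Both patterns have probability at least $(1-r)^2$. Since
$$\mathbb E[h\mid\omega]-\mathbb E[h\mid\omega']=\frac{\langle\omega-\omega',\nabla h\rangle}{\sqrt{r(1-r)}},$$
property (ii) holds with $u=(\omega-\omega')/\|\omega-\omega'\|$ and small $\gamma$. ∎

### S3.3 The lower bounds in (b) and (c)

Let $\alpha=2(1-r)$, so that $\alpha>r$. Fix $r'\in(r,\alpha)$ and take $\gamma$ from Lemma S1. Choose integers $T\ge2$ and $B$, depending only on $r$, with
$$\alpha^2-\frac1T>r'\alpha+\frac1{B\gamma^2}. \tag{S5}$$
Fix an integer $R\ge1$, and put $k=BRT$ and $K=N^{2/R}$. We prove that $\nu_k\ge N^{-1}K^{-5}$ for all large $N$.

This implies (b), because $\nu_k$ is nondecreasing in $k$ by (S1) and Theorem 2 handles $k<BT$. Part (c) then follows from (S1).

Suppose instead that, along a sequence $N\to\infty$, there are chains with $m=1$ and $NV\le K^{-5}$. Constants below may depend on $k$ and $r$. Replace $X_t$ by $X_tv$, so that $x_j$ and $h_j$ are scalars. By (S2),
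$$V=\sum_t\mathbb E\Big[4\lambda\sum_jx_j^2h_j^2+2\lambda^2\sum_{j\ne j'}A_{jj'}^2x_j^2x_{j'}^2\Big], \tag{S6}$$
where the inner sums run over layer $t$.

**(1) The density of the spectral sample.** Expand $Jv=\sum_S\hat y_S\prod_{a\in S}\xi_a$, and draw $S$ with probability $\|\hat y_S\|^2$. Since $Jv$ is affine in each layer's masks, $S$ contains at most one neuron per layer.

The coefficient of $\xi_j$ in $Jv$ is $\sqrt\lambda\,x_j$ times column $j$ of $Y_t$. That column is independent of the earlier masks and has mean squared norm $A_{jj}=1$. Hence
$$w_j:=\mathbb P(j\in S)=\lambda\,\mathbb Ex_j^2.$$
By (S6), $|\mathbb E\sum_jx_jh_j|\le C\sqrt{NV}=o(1)$. So (S3) gives, in every layer,$$\sum_jw_j=\lambda/\kappa+o(1)=\alpha+o(1). \tag{S7}$$

Say that $j$ has *level* $i$ if $K^{-i-1}<w_j\le K^{-i}$. With probability $1-o(1)$, all elements of $S$ have level below $R$, since the other neurons have $w_j\le N^{-2}$.

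**(2) Two layers.** Let $l<t$, and condition on all masks outside layer $l$. The values in layer $t$ then have the form $x=\bar x+Z\xi$, where $\xi$ belongs to layer $l$. We use $a$ for indices in layer $l$, and $j$ for those in layer $t$. Write $A=A_t$ and set
$$\Gamma=Z^\top(A+\lambda I)Z\succeq\lambda Z^\top Z.$$
As in step (1), averaging over the conditioned masks gives
$$\mathbb P(a,j\in S)=\lambda\,\mathbb EZ_{ja}^2,\qquad\mathbb E\Gamma_{aa}=w_a.$$

For $a\ne a'$, the coefficient of $\xi_a\xi_{a'}$ in $g_{t-1}$ is $2\Gamma_{aa'}$, so $2\,\mathbb E\|\Gamma^\circ\|_F^2\le V$. Also, $\Gamma_{aa}$ is a sum of squares of polynomials of degree at most $k$. Bonami's and Minkowski's inequalities therefore give $\mathbb E\Gamma_{aa}^2\le Cw_a^2$. Consequently,
$$\sqrt N\,\mathbb E\|\Gamma^\circ\|_F=o(1),\qquad\sum_a\mathbb E\big[\Gamma_{aa}\mathbf 1\{\Gamma_{aa}>\sqrt K\,w_a\}\big]=o(1). \tag{S8}$$

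**(3) Levels are almost monotone.** Fix $i<R$. Let $Z'$ be the submatrix of $Z$ whose rows have level at most $i-2$, and whose columns have level $i$ and satisfy $\Gamma_{aa}\le\sqrt K\,w_a$. It has at most $K^{i-1}$ rows. On its set of columns,
$$\lambda Z'^\top Z'\preceq K^{1/2-i}I+\Gamma^\circ.$$
Taking the trace over the row space of $Z'$ gives
$$\lambda\|Z'\|_F^2\le K^{-1/2}+\sqrt N\,\|\Gamma^\circ\|_F.$$
A column of level $i$ that was excluded contributes at most $\Gamma_{aa}$ to $\lambda\|Z\|_F^2$. Apply (S8) and sum over $i,l,t$. With probability $1-o(1)$, no element of $S$ lies two or more levels below an earlier element.

Call a pair in $S$ a *jump* if the later element lies at least two levels above the earlier one. On the event just obtained, the running maximum of the levels increases between the two elements of any jump. With probability $1-o(1)$ it increases fewer than $R$ times in total. Divide the layers into $BR$ consecutive blocks of length $T$. Then some block contains a jump with probability at most $1/B+o(1)$.

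The number $n$ of elements of $S$ in this block has mean $\alpha T+o(1)$, so $\mathbb E\,n(n-1)\ge\alpha^2T^2-\alpha T-o(1)$. The block therefore contains layers $l<t$ with
$$\lambda\,\mathbb E\|Z\|_F^2=\mathbb P(S\text{ meets }l\text{ and }t)\ge\alpha^2-\frac1T-o(1). \tag{S9}$$
Fix these two layers.

**(4) Removing irregular neurons.** Let $Z_j$ be row $j$ of $Z$, and put $\sigma_j^2=\bar x_j^2+\|Z_j\|^2$. Then $\lambda\,\mathbb E\sigma_j^2=w_j$.

For $i<R$, set $\theta_i=K^{2-i}$ and $\mathcal A_i=\{a:\Gamma_{aa}\le\theta_i\}$. Diagonalize the principal submatrix of $\Gamma^\circ$ on $\mathcal A_i$. Let $\Pi_i$ be the projection onto its eigenvectors with eigenvalue at most $\theta_i$, extended by zero outside $\mathcal A_i$. Then
$$\lambda\|Z\Pi_i\|_{\mathrm{op}}^2\le2\theta_i. \tag{S10}$$

We bound what $\Pi_i$ removes. A unit eigenvector $e$ with eigenvalue $\mu>\theta_i$ has $\lambda\|Ze\|^2\le2\mu$, and these bounds sum to at most $2\sqrt N\|\Gamma^\circ\|_F$. If $j$ has level $i$ and $a\notin\mathcal A_i$, then either $a$ has level at most $i-2$, so that the pair is a jump, or $\Gamma_{aa}>Kw_a$. By (S8) and the choice of block,
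$$\lambda\,\mathbb E\sum_{i<R}\ \sum_{j\text{ of level }i}\|(I-\Pi_i)Z_j\|^2\le\frac1B+o(1).$$

Call $j$ *regular* if it has level $i<R$ and
$$\sigma_j^2\ge K^{-i-2},\qquad\|(I-\Pi_i)Z_j\|<\gamma\sigma_j.$$
Failure of the first inequality implies $\sigma_j^2<w_j/K$. Hence
$$\lambda\,\mathbb E\sum_{j\text{ not regular}}\sigma_j^2\le\frac1{B\gamma^2}+o(1). \tag{S11}$$

**(5) Regular neurons with a large variance share.** Let $\mathcal J$ be the set of regular $j$ with $\|Z_j\|^2\ge r'\sigma_j^2$. We show that
$$\mathbb E\sum_{j\in\mathcal J}\sigma_j^2=o(1). \tag{S12}$$
In this step $\|\cdot\|_2$ and $\nabla$ refer only to the masks of layer $l$.

For $j\in\mathcal J$ of level $i$, apply Lemma S1 to $x_j/\sigma_j$. In case (i), put $u_j=\Pi_iZ_j/\sigma_j$. In case (ii), take $u_j$ and $H_j$ from the lemma. Regularity then forces $H_j\subset\mathcal A_i$. Since $r'-\gamma^2\ge\gamma$, in both cases
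$$\langle u_j,Z_j\rangle\ge\gamma\sigma_j,\qquad\sigma_j|\langle u_j,\nabla h_j\rangle|\le\gamma^{-1}\|x_jh_j\|_2.$$

For any neuron $j'$ in layer $t$, let $\hat Z_{j'}=Z_{j'}/\|Z_{j'}\|$, interpreted as zero if $Z_{j'}=0$. Define
$$b_{jj'}=\begin{cases}|\langle u_j,\hat Z_{j'}\rangle|&\text{in case (i)},\\[2pt] \big(\sum_{a\in H_j}\hat Z_{j'a}^2\big)^{1/2}&\text{in case (ii)}.\end{cases}$$
The lemma gives
$$\sigma_j|\langle u_j,Z_{j'}\rangle|\le\gamma^{-1}b_{jj'}\|x_jx_{j'}\|_2.$$
In case (ii) this uses $\langle u_j,Z_{j'}\rangle^2\le\sum_{a\in H_j}Z_{j'a}^2$ and the fact that $s/(s+s')$ is nondecreasing in $s$.

Fix $j'$ and a level $i$. By (S10), the neurons in case (i) contribute at most $2K^4/\lambda$ to $\sum_jb_{jj'}^2$. In case (ii), $a\in H_j$ implies $Z_{ja}^2\ge\gamma^2K^{-i-2}$, while $\lambda\sum_jZ_{ja}^2\le\theta_i$. So each $a$ lies in at most $K^4/(\lambda\gamma^2)$ of these sets $H_j$, and their contribution is at most that number. Altogether,
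$$\sum_{j\in\mathcal J}\sum_{j'}b_{jj'}^2\le CNK^4.$$

The definition of $h_j$ gives $\kappa Z_j=\nabla h_j-\sum_{j'\ne j}A_{jj'}Z_{j'}$. Take the inner product with $\sigma_ju_j$, sum over $\mathcal J$, and apply Cauchy–Schwarz:
$$\kappa\gamma^2\sum_{j\in\mathcal J}\sigma_j^2\le\Big(N\sum_j\|x_jh_j\|_2^2\Big)^{1/2}+\Big(CNK^4\sum_{j\ne j'}A_{jj'}^2\|x_jx_{j'}\|_2^2\Big)^{1/2}.$$
By (S6), the right side has expectation $O(K^2\sqrt{NV})=O(K^{-1/2})$. This proves (S12).

**(6) Conclusion.** Every regular $j\notin\mathcal J$ has $\|Z_j\|^2<r'\sigma_j^2$, and every $j$ has $\|Z_j\|^2\le\sigma_j^2$. Equations (S7), (S11) and (S12) give
$$\lambda\,\mathbb E\|Z\|_F^2\le r'\alpha+\frac1{B\gamma^2}+o(1).$$
Together with (S9), this contradicts (S5). ∎

## S4 Derivation of Theorem 4

It suffices to take $\chi=1$. The general case follows by multiplying $W^l$ by $\sqrt\chi$ and $b^l$ by $\chi^{(l-1)/2}$.

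**(1) The network.** Let $d=\lceil3/\rho\rceil$ and $n=\lfloor N/d\rfloor$, so that $n\ge\rho N/8$. Each layer $l<L$ has $n$ groups of $d$ neurons. Unused neurons have pre-activation $-1$. In layer $1$, the first neuron of each group has pre-activation $x$, for any fixed $x\ge1$, and the others have $-1$.

Each group in layer $l$, for $2\le l<L$, chooses source groups $i_1,\dots,i_d$ in layer $l-1$, independently and uniformly. Its $j$-th neuron has pre-activation
$$S_{i_j}-2\sum_{j'<j}S_{i_{j'}}-\frac1L,\qquad\text{where }S_i=\sum_{a\in\text{group }i}p^l_a\,y^{l-1}_a.$$
Layer $L$ has a single group of $n$ neurons, defined in the same way with sources $1,\dots,n$. Let $u$ be the indicator of this group.

**(2) The forward and backward passes.** Call a group *alive* if $S_i>0$. By induction, each group has at most one positive neuron, whose value in layer $l$ is $x-(l-1)/L$. For $l\ge2$, it is the neuron corresponding to the first alive source, if there is one. All other pre-activations are strictly negative, so the network is differentiable.

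Let $\Omega$ be the event that some group in layer $L-1$ is alive. Outside $\Omega$, every $\delta^l$ is zero. On $\Omega$, the vector $\delta^L$ is the coordinate vector of the unique positive neuron.

A positive neuron has coefficient $1$ on an alive group, which contains exactly one positive, retained neuron. Its other coefficients are on groups that contain none. By backward induction, every $\delta^l$ is a coordinate vector on $\Omega$.

**(3) Survival.** Suppose at least $\rho n/2$ groups in one layer are alive. The groups in the next layer are then alive independently, each with probability at least
$$\rho\big(1-(1-\rho/2)^d\big)\ge3\rho/4.$$
The groups in layer $1$ are also alive independently with probability at least $3\rho/4$. By Chernoff's bound, fewer than $\rho n/2$ are alive with probability at most $e^{-\rho n/24}$. A union bound gives $\mathbb P(\Omega^c)\le Le^{-\rho^2N/192}$, averaged over the choice of sources. Some deterministic choice does at least as well.

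**(4) The converse.** In any network, $\delta^{L-k}=0$ if one of the last $k$ mask vectors is zero. Cauchy–Schwarz therefore gives
$$m^2\le\mathbb P(g\ne0)\,\mathbb Eg^2\le\big(1-(1-\rho)^N\big)^k(V+m^2).\qquad∎$$
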